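# The Price of IO-Encoding in Permutation Equivariant Neural Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the cost of the extra symmetry that makes neural functional networks parameter efficient. Zhou et al. proposed two kinds of layers for processing the weights of a feedforward network. HNP layers are equivariant to permutations of hidden neurons. The smaller NP layers are also equivariant to permutations of input and output neurons, a symmetry that is then broken by positional *IO-encodings*. The two designs are known to approximate the same maps when size is unlimited. We determine how many channels $c$ and layers $D$ a ReLU NP network with learned encodings needs to replace one HNP layer.

For weight spaces of fixed depth with $n$ inputs and $n_L$ outputs, reproducing every one-channel HNP layer on bounded sets takes $c^2D=\Theta((n+n_L)^2)$, which cancels the parameter saving. Reordering the inputs by one given permutation without fixed points takes $cD=\Theta(n)$ in the worst case. For Gaussian first-layer weights, the optimal mean squared error of this edit is
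$$\exp\big(-\Theta\big(cD\,(D\log c+\log n)/n\big)\big),$$
provided that the first hidden layer has at least $n$ neurons and $cD\le n/10$. The lower bounds allow arbitrary real parameters and encodings. The matching constructions use exact arithmetic and require $c$ and $D$ to exceed an absolute constant.

## 1 Introduction

Many learning problems take the weights of a neural network as their input, including editing a model, pruning it, and predicting how well it generalizes. Zhou et al. [1] call models for such problems *neural functional networks* (NFNs). They and Navon et al. [2] build these models from linear layers that respect the permutation symmetries of neurons.

Only hidden neurons can be permuted without changing the function that a network computes. This gives the *hidden neuron permutation* (HNP) layer, whose parameter count is quadratic in the input and output dimensions of the processed network. To avoid this cost, Zhou et al. introduce the *neuron permutation* (NP) layer, which treats input and output neurons as unordered too. Position embeddings, called IO-encodings, then restore the identities of those neurons. In several of their experiments this design matches or outperforms HNP layers.

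In this work, we ask how far the substitution can be pushed. An IO-encoding tells each weight which input neuron it belongs to. However, weights of different input neurons can still exchange information only through sums. We measure the capacity of this channel, and obtain the matching upper and lower bounds in Table 1.

We first show that, for a weight space of fixed depth, an NP architecture that can reproduce every HNP layer needs as many parameters as that layer, up to a constant factor. This many also suffice. We then consider one simple HNP layer, which adapts a network to reordered inputs such as mirrored images. With $n$ inputs and a sufficiently large constant number of channels, an NP network needs $\Theta(n)$ layers to halve the worst-case squared error of the zero output.

Our main result treats the same edit on Gaussian weights, with a first hidden layer at least as wide as the input. Here $\Theta(\sqrt n)$ layers are necessary and sufficient, because one sum can carry several quantized weights and later layers can unpack them. We determine the tradeoff between channels, depth and error for $cD\le n/10$, with no logarithmic gap in the exponent.

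**Relation to expressive equivalence.** The closest earlier work is that of Dayan, Eitan and Maron [3]. They prove that NP and HNP neural functionals, along with several other architectures, approximate the same maps on every compact set. Their theorem places no limit on size. Our results give the optimal cost of the direction from HNP to NP, and show that the two designs are far apart at any size that stays bounded as the input dimension grows.

## 2 Simulating HNP layers

**Table 1.** Size of a ReLU NP network with learned IO-encodings that is necessary and sufficient for each task, up to constant factors. The number of channels $c$ and the depth $D$ are at least an absolute constant. Each task needs only one HNP layer, followed by a ReLU and pooling in the last row.

| Task | Guarantee | NP network |
|---|---|---|
| Every one-channel HNP layer ($L$ fixed) | Exact on a given cube | $c^2D\asymp(n_0+n_L)^2$ |
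| Input permutation without fixed points | Worst-case error $\le 1/2$ | $cD\asymp n_0$ |
| The same, for Gaussian weights and $n_1\ge n_0$ | Expected error $\le 1/2$ | $cD(D\log c+\log n_0)\asymp n_0$ |
| Predicting mirror asymmetry ($n_0$ even) | Worst-case error $\le 1/2$ | $cD\asymp n_0$ |

### 2.1 Preliminaries

We follow the notation of [1]. A feedforward network with $L\ge2$ layers has weights $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ and biases $v^{(i)}\in\mathbb R^{n_i}$, which form a point $U$ of the weight space $\mathcal U$. In $\mathcal U^c$, each entry is replaced by a vector of $c$ channels. We abbreviate
$$n=n_0,\qquad m=n_1,\qquad W=W^{(1)}.$$
Logarithms are natural, and $K$ denotes a sufficiently large absolute constant.

The group $\mathcal S=\prod_{i=0}^{L}S_{n_i}$ acts by permuting neurons, as does its subgroup $\tilde{\mathcal S}=\prod_{i=1}^{L-1}S_{n_i}$. An **NP layer** is a linear $\mathcal S$-equivariant map, and an **HNP layer** is a linear $\tilde{\mathcal S}$-equivariant map.

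By [1, Proposition 1], NP layers are exactly the maps of the following form, where $\star$ denotes a sum over an index. The output at weight $(i,j,k)$ is a linear combination of
$$W^{(i)}_{jk},\ \ W^{(i)}_{j\star},\ \ W^{(i)}_{\star k},\ \ W^{(i-1)}_{k\star},\ \ W^{(i+1)}_{\star j},\ \ v^{(i)}_j,\ \ v^{(i-1)}_k$$
and the $2L$ totals $W^{(s)}_{\star\star}$, $v^{(s)}_\star$. The output at bias $(i,j)$ combines $v^{(i)}_j$, $W^{(i)}_{j\star}$, $W^{(i+1)}_{\star j}$ and the same totals. The coefficients are matrices acting on channels and do not depend on $j$ or $k$. Terms that refer to nonexistent layers are dropped.

An **NP network** with $c$ channels and depth $D$ computes
$$h^0=U+E,\qquad h^t=\mathrm{ReLU}(H_th^{t-1}+\beta_t)\quad(1\le t<D),\qquad h^D=H_Dh^{D-1}+\beta_D .$$
The input is padded with zero channels, and the output $F(U)$ is read from the leading channels of $h^D$. Each $H_t:\mathcal U^c\to\mathcal U^c$ is an NP layer. Each $\beta_t$ is constant on every weight matrix and bias vector. The **IO-encoding** $E$ assigns a learned vector in $\mathbb R^c$ to each column of $W^{(1)}$, each row of $W^{(L)}$, and each entry of $v^{(L)}$, and is zero elsewhere. This covers added, concatenated and sinusoidal encodings. The network produces $cD$ activations per weight.

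We use two consequences of the layer formula. Let $h^t_{jk}\in\mathbb R^c$ denote the features on the first weight matrix.

* **(F1)** The pre-activation of $h^t_{jk}$ has the form $A_th^{t-1}_{jk}+r^t_j+s^t_k$, where $s^t_k=B_th^{t-1}_{\star k}$.
* **(F2)** The vectors $r^t_j$, and all layer-$t$ features outside the first weight matrix, are determined by the row sums $h^{t-1}_{1\star},\dots,h^{t-1}_{m\star}$ and the layer-$(t-1)$ features outside that matrix.

### 2.2 Reproducing every HNP layer

**Theorem 1.** *Consider HNP layers $\tilde H:\mathcal U^d\to\mathcal U^d$, and let $\nu=d(n_0+n_L)$.*

*(a) For every such layer, every bounded set of inputs and every $c\ge Kd$, some NP network with $c$ channels and depth at most $K\lceil\nu/c\rceil^2$ equals $\tilde H$ on that set.*

*(b) Suppose that every such layer is a uniform limit, on inputs with entries in $[-1,1]$, of NP networks with $c$ channels and depth $D$. Then $c^2D\ge\nu^2/(40L^2)$.*

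*Proof (sketch).* The encoding lets the network copy $\Theta(c)$ columns of $W^{(1)}$ or rows of $W^{(L)}$ into separate channels of the hidden biases. On those coordinates, NP and HNP equivariance coincide. We therefore split $\tilde H$ into blocks and apply one block at a time. Part (b) compares dimensions. Appendix B gives the full proof. ∎

An HNP layer has $O(d^2(L+n_0+n_L)^2)$ parameters and an NP layer has $O(c^2L^2)$ [1]. For fixed $L$, a general simulation thus saves at most a constant factor. This does not rule out cheap simulations of simple, natural layers, which we consider next.

## 3 Editing and prediction tasks

Fix a permutation $\pi$ of the $n$ input neurons with no fixed points. Examples are a cyclic shift and the reflection of an image of even width. The edit $\tilde H_\pi$ replaces $W_{jk}$ by $W_{j,\pi(k)}$ and leaves everything else unchanged. The edited network computes the original function on reordered inputs. This edit commutes with hidden neuron permutations, so it is a single HNP layer with one channel.

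We measure the error of a network $F$ on the first weight matrix:
$$\mathrm{err}_F(U)=\frac1{mn}\sum_{j,k}\Big(F(U)^{(1)}_{jk}-W_{j,\pi(k)}\Big)^2 .$$
The zero output has error $1$ in both settings below.

### 3.1 Permuting the inputs of arbitrary networks

**Theorem 2.** *Fix all weights other than $W$, and let $W$ range over $[-1,1]^{m\times n}$.*

*(a) Every NP network with $c$ channels and depth $D$ has $\max_W\mathrm{err}_F\ge1-3cD/n$. This holds with any continuous pointwise activation in place of ReLU.*

*(b) For $c,D\ge K$, some NP network of this size has $\max_W\mathrm{err}_F\le\max\{0,\,1-cD/(Kn)\}$.*

*Proof (sketch).* Divide the columns into three classes so that $k$ and $\pi(k)$ always lie in different classes. The classes interact only through $3mcD$ partial row sums. The Borsuk–Ulam theorem gives a matrix $W$, with all but $3mcD$ entries equal to $\pm1$, for which these sums agree on $W$ and $-W$. No class can then detect a sign change in another. For (b), the network sends one column through each available row sum. Appendix C gives the full proof. ∎

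### 3.2 Permuting the inputs of random networks

The hard input in Theorem 2 depends on the neural functional, and a model trained on mean squared error may ignore it. We therefore let $W$ have independent standard Gaussian entries, independent of the other weights. Let $\varepsilon^*(c,D)$ be the infimum of $\mathbb E\,\mathrm{err}_F$ over NP networks with $c$ channels and depth $D$, and set
$$\rho=\frac{cD\,(D\log c+\log n)}{n}.$$

**Theorem 3.**

*(a) If $c,D\ge K$, then $\varepsilon^*(c,D)\le e^{-\rho/K}$.*

*(b) If $m\ge n$, $c\ge2$ and $cD\le n/10$, then $\varepsilon^*(c,D)\ge e^{-K\rho}$.*

*(c) For every $m$, if $cD\le n/10$, then $\varepsilon^*(c,D)\ge e^{-KcD^2(\log n)/n}$.*

*Proof (sketch).* Each row has $\Theta(cD)$ sums available. One sum can hold $\Theta(D\log c)$ bits of quantized weights, which later layers unpack at $\Theta(\log c)$ bits per layer. All receivers unpack at the same time, so this cost is paid only once. Alternatively, a sum can hold the position of an unusually large weight, which accounts for the term $\log n$.

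For the lower bounds, condition on one class of columns. Whatever messages reach it, its output lies in a fixed union of low-dimensional affine subspaces, while its target is an independent Gaussian vector. We count the subspaces and bound the distance from a Gaussian vector to their union. Appendices D and E give the full proofs. ∎

Informally, a pooled real number is worth $\Theta(D\log c+\log n)$ bits, however large or precise the parameters are. For $m\ge n$ and fixed $D\ge K$, error $1/2$ takes $\Theta(n/\log n)$ channels. For $m\ge n$ and fixed $c\ge K$, it takes $\Theta(\sqrt n)$ layers.

**Extension to richer neuron features.** The proof of (b) treats $r^t_j$ and $s^t_k$ as arbitrary functions of the input. The bound therefore survives if these vectors are produced by attention, by max pooling, or by networks of any size attached to the neurons. Only the ReLU features stored on individual weights are counted.

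**Extension to output neurons.** After transposing, the proofs of (a) and (b) apply to permuting the rows of a Gaussian $W^{(L)}$, with $n=n_L$ and $m=n_{L-1}$. This is the edit needed to relabel the classes of a classifier.

### 3.3 Predicting an invariant quantity

The worst-case separation also holds for a scalar output. An invariant NP network replaces its last layer by the pooling layer of [1], which returns the $2L$ totals, followed by an arbitrary function. For even $n$, define the *mirror asymmetry*
$$G(U)=\frac1{mn}\sum_{j,k}\big|W_{jk}-W_{j,n+1-k}\big| .$$
One HNP layer with two output channels, followed by a ReLU and pooling, computes $G$ exactly. On the cube, the constant prediction $1$ has absolute error at most $1$.

**Proposition 4.** *On the inputs of Theorem 2, every invariant NP network with continuous activations has $\max_W|F-G|\ge1-4cD/n$. If $c,D\ge K$ and $cD\ge Kn$, some invariant ReLU NP network computes $G$ exactly on these inputs.*

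The proof is in Appendix C.

## 4 Related work

Equivariant layers for weight spaces were introduced in [1, 2], and their expressive power at unlimited size was characterized in [3]. Breaking a large symmetry group with positional inputs has also been developed as a general design principle [4, 5]. Our bounds quantify the cost of this principle in the setting of [1].

Sum pooling is a known bottleneck for functions on sets. Wagstaff et al. [6] and Syed et al. [7] bound the latent dimension needed for universality by topological arguments. Zweig and Bruna [8] separate set architectures with analytic activations. Bhattacharyya [9] proves communication lower bounds for stacked set networks with Boolean inputs and noisy sums, and observes that one exact sum can encode an entire input. Theorem 3 treats exact sums, where the limit comes from the decoding that later layers can do. Theorem 2 combines the rectangle property of communication protocols [10] with the construction in Pinkus's proof of the Hobby–Rice theorem [11].

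Bit extraction and the layer-by-layer count of activation patterns come from work on VC dimension by Bartlett et al. [12]. That count gives Theorem 3(c). To remove its extra logarithm, we count regions through their vertices, as Hanin and Rolnick [13] do for random networks. The saving comes from the fact that each vertex is determined by the features of few weights. Our distortion bound adapts Shannon's lower bound for Gaussian sources [14]. Compression by the positions of large entries appears in No and Weissman [15].

## 5 Conclusion

This paper gives matching bounds on the cost of replacing HNP layers by NP layers with IO-encodings. For weight spaces of fixed depth, a general replacement gives up the parameter saving. A particular edit, such as reordering the inputs, can need far fewer parameters, but its activations per weight must grow with the input dimension. This limits one of the improvements proposed in [1], namely reducing activation sizes.

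**Limitations and future work.** The bounds are informative for large input or output dimensions. They do not conflict with the success of NP networks on implicit neural representations, which have two or three inputs. Editing errors are measured on weights, and an analogue of Theorem 3 for function-space losses remains open. For $m<n$, our exponents can differ by a factor of $O(\log n)$. Finally, Theorem 3(a) relies on exact arithmetic and says nothing about training. If the row messages have only $b$ bits per coordinate, the error is at least $e^{-O(bcD/n)}$ when $cD\le n/10$ (Appendix D.3).

# Appendix

## A Programming NP networks

We describe our constructions as *programs*. A program starts from $U+E$ and acts on channels, which we call registers. There are two kinds of instruction:

* an NP layer with a bias $\beta$;
* an entrywise update that sets each register to $x$, $\mathrm{ReLU}(x)$, $\mathbf 1[x\ge0]$ or $gx$, where $x$ is a register and $g$ is a register with values in $\{0,1\}$.

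Different weight matrices and bias vectors may use different updates. Equality of integers can be tested with two thresholds.

**Lemma 5.** *A program with $q$ registers and $T\ge1$ instructions yields NP networks $F_\gamma$, for $\gamma\ge1$, with $O(q)$ channels and depth $O(T)$. On each input, $F_\gamma$ agrees with the program for all large $\gamma$. If thresholds are applied only to integers, one value of $\gamma$ works on any given bounded set.*

*Proof.* We use the identities
$$\begin{aligned}
x&=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x),\\
\mathbf 1[x\ge0]&=\mathrm{ReLU}(\gamma x+1)-\mathrm{ReLU}(\gamma x)&&\text{if }x\notin(-1/\gamma,0),\\
gx&=\mathrm{ReLU}(x-\gamma(1-g))-\mathrm{ReLU}(-x-\gamma(1-g))&&\text{if }|x|\le\gamma .
\end{aligned}$$
NP layers with biases include entrywise affine maps and are closed under composition. Each instruction therefore takes one ReLU layer with $2q$ channels. On a fixed input the program produces finitely many values, so the side conditions hold for large $\gamma$. On a bounded set all values are bounded, and integers always avoid $(-1/\gamma,0)$. ∎

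The first identity also lets us carry registers forward and pad a network to a larger depth.

**Routing.** Give each column $k$ a label $\alpha_k\in\{0,\dots,qT\}$, and store $\alpha_k$ and $\alpha_{\pi(k)}$ in its encoding. For a register $y$, define the *packets*
$$\Pi_{j,a}=\sum_{k:\ \alpha_k=a}y_{jk}\quad(1\le a\le qT),\qquad \Pi_{j,0}=0 .$$
The following routine delivers $u_{jk}=\Pi_{j,\alpha_{\pi(k)}}$. It uses $O(q)$ registers and $O(T)$ instructions, and applies thresholds only to integers.

```
ROUTE(y):
  u[j,k] = 0
  for t = 0, ..., T-1:
    for a = t*q + 1, ..., t*q + q in parallel:
      packet[j] = sum over k of 1[alpha[k] = a] * y[j,k]
      u[j,k]   += 1[alpha[pi(k)] = a] * packet[j]
  return u
```

## B Proof of Theorem 1

### B.1 Construction

Let the *core* $\mathcal C\subset\mathcal U$ consist of the coordinates $W^{(i)}$ with $1<i<L$ and $v^{(i)}$ with $i<L$. Input and output permutations fix these coordinates and permute the others among themselves. Hence any linear $\tilde{\mathcal S}$-equivariant map on $\mathcal C^q$, extended by zero, is an NP layer.

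A *slice* is one channel of a column of $W^{(1)}$, of a row of $W^{(L)}$, or of an entry of $v^{(L)}$. There are $d(n_0+2n_L)\le2\nu$ slices. For $q\ge d$, divide them into groups $1,\dots,g$ of at most $q$ slices each, with $g\le\lceil2\nu/q\rceil$.

Define $\mathrm{Load}_a:\mathcal U^d\to\mathcal C^q$ by giving each slice of group $a$ its own channel. A column is placed on $v^{(1)}$, a row on $v^{(L-1)}$, and a scalar on $v^{(1)}$ as a constant vector. The map $\mathrm{Store}_a:\mathcal C^q\to\mathcal U^d$ writes these channels back to their slices, averaging in the scalar case, and is zero elsewhere. For $a=0$, the two maps copy the $d$ channels of the core itself.

All these maps are $\tilde{\mathcal S}$-equivariant, and $\sum_a\mathrm{Store}_a\mathrm{Load}_a$ is the identity. Therefore
$$\tilde H=\sum_{a,a'=0}^{g}\mathrm{Store}_a\,\big(\mathrm{Load}_a\,\tilde H\,\mathrm{Store}_{a'}\big)\,\mathrm{Load}_{a'},$$
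and each map in parentheses is an NP layer.

Let the encoding hold the index of each input and output neuron. To load a slice, multiply by the indicator of its index. Then use the term $W^{(1)}_{j\star}$, $W^{(L)}_{\star j}$ or $v^{(L)}_\star$ of an NP layer. To store a slice, broadcast $v^{(1)}_j$ to $W^{(1)}_{jk}$, or $v^{(L-1)}_k$ to $W^{(L)}_{jk}$, or the mean of $v^{(1)}$ to $v^{(L)}$. Then multiply by the same indicator.

Each summand thus takes $O(1)$ instructions on $O(q)$ registers, including those that hold the input and the running sum. Take $q=\lfloor c/K_0\rfloor$ for a large constant $K_0$. There are $O(\lceil\nu/c\rceil^2)$ summands, and Lemma 5 gives (a).

### B.2 Lower bound

An NP layer with its bias has at most $L(4L+10)c^2+2Lc\le10L^2c^2$ parameters. The encoding has $c(n_0+2n_L)\le2c\nu$ parameters.

Consider the map from the parameters to the values of $F$ on the standard basis of $\mathcal U^d$. This map is semialgebraic. The closure of its image therefore has dimension at most the number of parameters [16, §2.8]. By hypothesis, this closure contains the matrices of all HNP layers.

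An HNP layer may mix the $dn_0$ column slices arbitrarily, and independently the $dn_L$ row slices. Hence
$$10L^2c^2D+2c\nu\ \ge\ d^2(n_0^2+n_L^2)\ \ge\ \nu^2/2 .$$
If $c\le\nu/8$, this gives (b). Otherwise $c^2D>\nu^2/64\ge\nu^2/(40L^2)$. ∎

## C Worst-case bounds

Partition the columns into classes. The *transcript* $\tau(W)$ lists the sums $\sum_{k\in J}h^t_{jk}$ for all classes $J$, rows $j$ and layers $0\le t<D$. It is continuous in $W$ and has $mcD$ coordinates per class.

**Lemma 6.** *Suppose that $\tau(W)=\tau(W')$, and let $W''$ copy either $W$ or $W'$ on each class. At every layer, the features of $W''$ on a class equal those of the matrix it copies there. Outside the first weight matrix, all three inputs have the same features.*

*Proof.* This holds at layer $0$. If it holds at layer $t-1$, then equality of the transcripts shows that all three inputs have the same row sums there. By (F2), they have the same $r^t_j$ and the same layer-$t$ features outside the first weight matrix. By (F1), the new features of a column depend only on its old features and the $r^t_j$. ∎

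**Lemma 7.** *For every continuous $\tau:[-1,1]^N\to\mathbb R^p$, some $x$ satisfies $\tau(x)=\tau(-x)$ and has at least $N-p$ coordinates equal to $\pm1$.*

*Proof.* For a unit vector $u=(u_0,\dots,u_p)$, cut $[0,N]$ into consecutive intervals of lengths $Nu_0^2,\dots,Nu_p^2$. Let $f_u$ equal $\operatorname{sign}(u_i)$ on interval $i$, and set $x(u)_k=\int_{k-1}^kf_u$. The map $u\mapsto x(u)$ is continuous and odd. There are at most $p$ cut points, so at most $p$ coordinates differ from $\pm1$. By the Borsuk–Ulam theorem, $\tau(x(u))=\tau(x(-u))$ for some $u$. ∎

**Proof of Theorem 2.** Color the cycles of $\pi$ with three colors so that $k$ and $\pi(k)$ always differ. Lemma 7 gives $W$ with $\tau(W)=\tau(-W)$ and $\|W\|_F^2\ge mn-3mcD$.

Multiply the three color classes of $W$ by independent uniform signs. By Lemma 6, the output at $(j,k)$ depends only on the sign of the class of $k$. The target is $W_{j,\pi(k)}$ times an independent sign, so the expected squared error there is at least $W_{j,\pi(k)}^2$. Summing over entries shows that some choice of signs has error at least $1-3cD/n$.

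For (b), take $q=\lfloor c/K_0\rfloor$ and $T=\lfloor D/K_0\rfloor$. Give distinct nonzero labels to $\min\{n,qT\}$ columns and label $0$ to the rest. Then ROUTE$(W)$ delivers the columns with nonzero labels exactly, and outputs zero in place of the others. Lemma 5 completes the proof. ∎

**Proof of Proposition 4.** Use the two halves of the columns as classes. Write $W=(x,x')$ with the second half listed in reverse order, so that $x,x'\in[-1,1]^N$ for $N=mn/2$.

Apply Lemma 7 to $x\mapsto\tau(x,x)$ with $p=2mcD$. By Lemma 6, the inputs $(x,x)$ and $(x,-x)$ give the same totals at layer $D-1$, and hence the same prediction. Their targets are $0$ and $2\|x\|_1/N\ge2(1-4cD/n)$. One of the two errors is at least half of this difference.

For the upper bound, route all columns as above, subtract the result from $W$, take absolute values, and pool. ∎

## D Lower bounds for Gaussian weights

### D.1 Counting affine pieces

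We use the standard bound for hyperplane arrangements. Given at most $M$ affine functions $f_i$ on $\mathbb R^p$, with $M\ge p$, the number of distinct vectors $(\mathbf 1[f_i(z)>0])_i$ is at most
$$\sum_{i\le p}\binom Mi\le(eM/p)^p. \tag{1}$$

Consider $N$ ReLU networks, called *sites*, with a common input $z\in\mathbb R^p$. Each has $D-1$ hidden layers of $c$ units and one output. Every pre-activation and output is an affine function of $z$ and of the preceding hidden layer at the same site. There are $M=Nc(D-1)$ hidden units. Add an offset $\eta_u$ to the pre-activation of each unit $u$, and let $\Phi_\eta(z)\in\mathbb R^N$ be the vector of outputs.

**Lemma 8.** *For almost every $\eta\in\mathbb R^M$, the image of $\Phi_\eta$ lies in a union of at most*
$$R=\big(2e(1+M/p)\big)^p\,(ec)^{p(D-1)}$$
*affine subspaces of dimension at most $p$.*

*Proof.* Add $p$ dummy units whose pre-activations are the coordinates of $z$. The *pattern* of $z$ is the set of units with positive pre-activation. For any set $\sigma$ of units, let $g^\sigma_u$ be the pre-activation of $u$ when each ReLU is replaced by the identity on $\sigma$ and by zero elsewhere. These functions are affine. The output is affine on the points with a given pattern, so it suffices to count patterns.

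*Generic offsets.* For fixed $\sigma$, the map $(z,\eta)\mapsto(g^\sigma_u)_u$ is an affine bijection of $\mathbb R^{p+M}$, since its linear part is triangular with unit diagonal. Requiring $p+1$ of its coordinates to vanish defines an affine subspace of dimension $M-1$. The projection of this subspace to the $\eta$ coordinates has measure zero. Hence, for almost every $\eta$, at most $p$ pre-activations vanish at any $z$. Fix such an $\eta$.

*Vertices.* Let $\sigma$ be a pattern that occurs. Consider the nonempty polyhedron on which $g^\sigma_u\ge0$ for $u\in\sigma$ and $g^\sigma_u\le0$ for $u\notin\sigma$. By induction over layers, the true pre-activations equal the $g^\sigma_u$ on this polyhedron. The dummy units confine it to an orthant, so it has a vertex $z^*$. This vertex is the unique solution of the equations $g^\sigma_u=0$ for $u$ in some set $I$ of $p$ units.

*Encoding a pattern.* We record three items:

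1. the set $I$;
2. the restriction of $\sigma$ to the sites that contain a unit of $I$;
3. the set $\sigma\cap I$.

The first two determine the equations, and hence $z^*$. No pre-activation outside $I$ vanishes at $z^*$, so the signs there determine $\sigma\setminus I$. The third item completes $\sigma$.

The first item has $\binom{M+p}{p}\le(e(1+M/p))^p$ possible values. Given $I$, the third has at most $2^p$. The second involves at most $p$ sites, and so at most $pc$ units per layer. Once the earlier layers of the pattern are fixed at these sites, the next layer's pre-activations there are affine in $z$. By (1), each layer contributes a factor of at most $(ec)^p$. ∎

### D.2 Distance to a union of subspaces

**Lemma 9.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. Let $\Sigma$ be a nonempty union of at most $R$ affine subspaces of dimension at most $p\le N/2$. Then*
$$\mathbb E\operatorname{dist}(\xi,\Sigma)^2\ \ge\ N\exp\Big(-\frac{12\log R+4p}{N}\Big).$$

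*Proof.* Enlarge the subspaces $V_i$ to dimension exactly $p$. Let $Q_i$ be the orthogonal projection onto the direction space of $V_i$. Since $\mathbb E\,e^{\|Q_i\xi\|^2/4}=2^{p/2}$, Jensen's inequality gives
$$\mathbb E\max_i\|Q_i\xi\|^2\le4\log R+2p .$$

Put $\delta=\mathbb E\operatorname{dist}(\xi,\Sigma)^2/(N-p)>0$, and define the probability densities
$$\psi_i(x)=(2\pi)^{-N/2}\,\delta^{-(N-p)/2}\exp\Big(-\frac{\|Q_ix\|^2}2-\frac{\operatorname{dist}(x,V_i)^2}{2\delta}\Big).$$
Let $\phi$ be the standard Gaussian density. Each ratio $\psi_i(\xi)/\phi(\xi)$ has mean $1$, so $\mathbb E\max_i\log(\psi_i(\xi)/\phi(\xi))\le\log R$. Bounding the maximum from below by the term of the nearest subspace, we obtain
$$\log R\ \ge\ \frac{N-p}2\log\frac1\delta-\frac{N-p}2+\frac{N-4\log R-2p}2 .$$
Thus $(N-p)\log(1/\delta)\le6\log R+p$. The claim follows from $N-p\ge N/2$ and $1-p/N\ge e^{-2p/N}$. ∎

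### D.3 Proof of Theorem 3(b) and (c)

The graph with edges $\{k,\pi(k)\}$ has maximum degree at most two. By the Hajnal–Szemerédi theorem [17], it has a proper coloring with three classes whose sizes differ by at most one. Since $n\ge10$, each class $J$ satisfies $n/4\le|J|<n$. It suffices to bound the mean error on each class.

Let $N=m|J|$, and let $\xi=(W_{j,\pi(k)})_{j\le m,\,k\in J}$ be the target on $J$. Condition on all weights outside $\xi$. Then $\xi$ is still standard Gaussian. The initial features on $J$ are now fixed, because $J$ and $\pi(J)$ are disjoint.

**Part (b).** Collect the vectors $r^t_j$ and $s^t_k$, for $t\le D$, $j\le m$ and $k\in J$, into one vector $z\in\mathbb R^p$ with $p=(m+|J|)cD$. By (F1), the entries in the columns $J$ form $N$ sites with common input $z$. Their output is $\Phi_0(z)$. The value of $z$ depends on $\xi$, but the map $\Phi_0$ does not. The total squared error on $J$ is therefore at least $\operatorname{dist}(\xi,\operatorname{im}\Phi_0)^2$.

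We have $p/N\le5cD/n\le1/2$ and $1+M/p\le1+|J|\le n$. For almost every $\eta$, Lemmas 8 and 9 give
$$\frac1N\,\mathbb E\operatorname{dist}(\xi,\operatorname{im}\Phi_\eta)^2\ \ge\ \exp\Big(-\frac{5cD}n\big(12\log(2en)+12D\log(ec)+4\big)\Big)\ \ge\ e^{-K\rho}.$$
ReLU is $1$-Lipschitz, so $\sup_z\|\Phi_\eta(z)-\Phi_0(z)\|\to0$ as $\eta\to0$. The same bound therefore holds at $\eta=0$.

**Part (c).** Now let $z$ contain only the $r^t_j$, so that $p=mcD$ and $p/N\le4cD/n<1/2$. By (F1), $z$ still determines all features on $J$. Each layer has $Nc\ge p$ units on $J$. Their pre-activations are affine in $z$ once the earlier patterns on $J$ are fixed. By (1), there are at most $(eNc/p)^{p(D-1)}\le(en)^{pD}$ patterns. Lemma 9 gives the claim. ∎

Finally, suppose that each coordinate of the $r^t_j$ takes values in a fixed set of size $2^b$. Then the output on $J$ takes at most $2^{bmcD}$ values. Lemma 9, applied to subspaces of dimension zero, gives the bound $e^{-O(bcD/n)}$ stated in Section 5.

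## E Constructions for Gaussian weights

We prove Theorem 3(a). Let $q=2^b\ge2$ be the largest power of two that is at most $c/K_0$. Let $T=\lfloor D/K_0\rfloor$ and $\Lambda=bT$.

Each program below has $O(q)$ registers, $O(T)$ instructions and bounded output. Clip the output of $F_\gamma$ to the same bounds. By Lemma 5 and dominated convergence, its expected error tends to that of the program, so it suffices to analyze the programs.

If $qT\ge n$, we clip the weights to $[-B,B]$ and route every column. Letting $B\to\infty$ gives $\varepsilon^*=0$. We assume from now on that $qT<n$.

### E.1 Packing quantized weights

**Binary shifts.** Let an integer $0\le o\le\Lambda$ be stored in the encoding as a pair $(o',o'')$, where $o=bo'+o''$ and $0\le o''<b$. Two operations fit within our budget.

* *Computing $2^{-o}y$.* In round $t=1,\dots,T$, divide $y$ by $q$ if $t\le o'$. Then form $\sum_{i<b}\mathbf 1[o''=i]\,2^{-i}y$.
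* *Computing $\operatorname{frac}(2^ou)$ for $u\in[0,1)$.* In round $t=1,\dots,T$, replace $u$ by $\operatorname{frac}(qu)$ if $t\le o'$. Then multiply by $2^{o''}$ as above and take one more fractional part.

Each fractional part takes $O(1)$ instructions, because $\operatorname{frac}(x)=x-\sum_{i=1}^{q-1}\mathbf 1[x\ge i]$ on $[0,q)$. For a fixed $\ell\le\Lambda$, we can also keep the first $\ell$ bits of $u$ by computing
$$[u]_\ell=u-2^{-\ell}\operatorname{frac}(2^\ell u).$$

**Quantization.** Given a weight $x$, clip $(x+B)/(2B)$ to $[0,1-2^{-\ell}]$ and keep its first $\ell$ bits. Call the result $y$, and reconstruct the weight as $\hat x=2B(y+2^{-\ell-1})-B$. Then
$$|x-\hat x|\le 2^{-\ell}B+(|x|-B)_+\le2^{-\ell}B+\frac{x^2}{4B}.$$
Choose $B^2=\sqrt3\,2^\ell/4$. Since $\mathbb Ex^4=3$, the triangle inequality in $L^2$ gives
$$\mathbb E(x-\hat x)^2\le\sqrt3\,2^{-\ell}\le2^{-\ell/5}\qquad(\ell\ge1).$$

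**Transmission.** Suppose that $w\ell\le\Lambda$. Assign up to $w$ columns to each nonzero label, with distinct offsets $o_k\in\{0,\ell,\dots,(w-1)\ell\}$. Store $o_k$ and $o_{\pi(k)}$ in the encoding of column $k$.

Apply ROUTE to $2^{-o_k}y_{jk}$. Each packet lies in $[0,1)$, and its binary expansion is the concatenation of its quantized weights. Entry $(j,k)$ therefore recovers
$$y_{j,\pi(k)}=\big[\operatorname{frac}(2^{o_{\pi(k)}}u_{jk})\big]_\ell$$
and outputs the reconstruction. It outputs zero instead if $\alpha_{\pi(k)}=0$.

**Choice of precision.** Let $\kappa=qT\Lambda/n$.

* If $\kappa\ge1$, take $w=\lceil n/(qT)\rceil\le\min\{\Lambda,\,2n/(qT)\}$ and $\ell=\lfloor\Lambda/w\rfloor\ge\kappa/4$. Every column is sent, and the error is at most $2^{-\kappa/20}$.
* If $\kappa<1$, take $\ell=1$ and $w=\Lambda$. A fraction $\kappa$ of the columns is sent, and the error is at most $1-(1-2^{-1/5})\kappa$.

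In both cases,
$$\varepsilon^*\le\exp\Big(-\frac{qT\Lambda}{30n}\Big). \tag{2}$$

### E.2 Sending the positions of large weights

Now let $w=\lfloor n/(qT)\rfloor$, and suppose that $w$ exceeds a large constant $w_0$. Define $\theta$ by $\Pr[x\ge\theta]=1/w$ for a standard Gaussian $x$. Since $\theta\sim\sqrt{2\log w}$, we have $\theta\ge\sqrt{\log w}$.

Assign exactly $w$ columns to each nonzero label, and number them $i_k=1,\dots,w$. The remaining columns have $\alpha_k=0$ and $i_k=1$. Store $i_k$ and $i_{\pi(k)}$ in the encoding. Apply ROUTE to $(w+i_k)\mathbf 1[W_{jk}\ge\theta]$, and output $\theta\,\mathbf 1[u_{jk}=w+i_{\pi(k)}]$.

A packet with two or more nonzero terms exceeds $2w$. An assigned weight $x$ is thus reconstructed as $\theta$ exactly on the event $A$ that it alone reaches $\theta$ within its packet. Otherwise it is reconstructed as zero. We have
$$\Pr[A]=\frac1w\Big(1-\frac1w\Big)^{w-1}\ge\frac1{ew},$$
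and hence
$$\mathbb E(x-\theta\mathbf 1_A)^2=1-\mathbb E\big[\mathbf 1_A(2\theta x-\theta^2)\big]\le1-\frac{\theta^2}{ew}.$$
There are $qTw$ assigned columns, so
$$\varepsilon^*\le\exp\Big(-\frac{qT\log w}{en}\Big). \tag{3}$$

### E.3 Combining the constructions

With $w=\lfloor n/(qT)\rfloor$, we have $n\le2wqT$ and $qT\le q^T=2^\Lambda$. It follows that $\log n\le\log w+2\Lambda$.

If $w>w_0$, the better of (2) and (3) therefore has exponent $\Omega(qT(\Lambda+\log n)/n)$. If $w\le w_0$, the bound (2) alone has such an exponent. Finally, $q=\Omega(c)$, $T=\Omega(D)$ and $\Lambda=\Omega(D\log c)$, so $\varepsilon^*\le e^{-\rho/K}$. ∎
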